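\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}\newcommand{\cX}{\mathcal X}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb C}\newcommand{\T}{\mathbb T}\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}\newcommand{\ee}{\mathrm e}
\newcommand{\bcirc}{\operatorname{bcirc}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tensor Randomized Kaczmarz Is Stable\\ in the Maximum Norm}
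\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor randomized Kaczmarz method never increases the total squared error, but it moves error between frontal slices. We ask how much error it can gather in one slice. For a t-product system with $m$ row slices, $\ell$ columns and $d\ge2$ consecutive nonzero frontal slices, we show that the largest slice error is amplified, in root mean square, by at most $O(md\log^2(2\min\{m,\ell\}))$. This holds for every tube length, number of iterations, sampling distribution and condition number. The order $md$ is optimal for each fixed $\ell\ge2$, and one logarithm is necessary when $\ell=m$. The largest slice error also converges at the usual Frobenius rate, with a prefactor independent of the tube length. If the row slices are visited in an arbitrary order instead of a random one, no such bound holds, even for $m=\ell=3$ and $d=2$.
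\end{abstract}

\section{Introduction}

The frontal slices of a third-order tensor often have a meaning of their own, such as the frames of a video or the time steps of a multichannel recording. Under the t-product of Kilmer and Martin \cite{KM}, a linear system for such a tensor is a system of convolution equations along this axis. In deblurring and filtering problems the kernels are short, while the axis may be very long. A bound on the total error then says little about any one frame. In this work we bound the error in the worst frame.

\subsection{Tensor randomized Kaczmarz}

Let $\cA\in\C^{m\times\ell\times n}$, and let $\cX^\star\in\C^{\ell\times p\times n}$ solve $\cA\cX=\cB$. Ma and Molitor \cite{MM} extended the randomized Kaczmarz method \cite{SV} to such systems. Their method, tensor randomized Kaczmarz (TRK), draws independent indices $i_1,i_2,\dots$ with probabilities $p_0,\dots,p_{m-1}$ and sets
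\[
\cX^{t}=\cX^{t-1}-\cA_{i_t::}^*(\cA_{i_t::}\cA_{i_t::}^*)^{-1}(\cA_{i_t::}\cX^{t-1}-\cB_{i_t::}).
\]
With $\cP_i=\cA_{i::}^*(\cA_{i::}\cA_{i::}^*)^{-1}\cA_{i::}$, the error $\cE^t=\cX^t-\cX^\star$ is
\[
\cE^t=\cG_t\cE^0,\qquad \cG_t=(\cI-\cP_{i_t})\cdots(\cI-\cP_{i_1}).
\]
They proved that, for every fixed $\cE^0$,
\begin{equation}\label{eq:MM}
\E\norm{\cE^t}_F^2\le\rho^t\norm{\cE^0}_F^2,\qquad \rho=1-\gamma,\quad \gamma=\sigma_{\min}(\E\bcirc(\cP_i)).
\end{equation}
Later work treats regularized recovery \cite{CQ}, block and factorized variants \cite{Cas}, noisy operators \cite{LC}, and cyclic and reshuffled orders \cite{WSHX}. These analyses also measure the error globally.

\subsection{Estimates in the maximum norm}

Write $\norm{\cE}_\infty=\max_k\norm{\cE_{::k}}_F$. The quantity we study is the \emph{amplification factor}
\[
\kappa_t=\sup_{\cE\neq0}\frac{\norm{\cG_t\cE}_\infty}{\norm{\cE}_\infty}.
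\]
The Frobenius theory gives $\kappa_t\le\sqrt n$, and \eqref{eq:MM} gives $\E\norm{\cE^t}_\infty^2\le n\rho^t\norm{\cE^0}_\infty^2$. We know of no earlier bound for TRK that is uniform in both $n$ and $t$. Short kernels do not make one obvious. The inverse tube in the update generally has full support, so a single step couples all frames. Decay estimates for inverses of band matrices \cite{DMS} depend on the conditioning, and multiplying one-step bounds gives exponential growth in $t$.

Passing from the Euclidean norm to the maximum norm is a classical problem elsewhere. Examples are Thom\'ee's theorem on powers of a difference scheme \cite{Th} and Shadrin's bound for the orthogonal spline projector \cite{Sh}. For randomized relaxation methods, Frommer and Szyld \cite{FS} obtain weighted $\ell_1$ estimates under diagonal dominance conditions. Guarantees for randomized Kaczmarz that are free of the condition number concern the Euclidean residual \cite{DD1,DD2}. The closest result to ours is that of Boyd and Doyle \cite{BD}: the peak gain of a stable rational filter of degree $D$ is at most $2D+1$ times its Euclidean gain. Related inequalities appear in \cite{LT,Dy,BZ}. The filter $\cG_t$ has degree proportional to $t$, so these results give a bound that grows with the number of iterations.

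\subsection{Contributions}

Suppose that $\cA$ has $d\ge2$ consecutive nonzero frontal slices.
\begin{itemize}
\item We prove that the root mean square of $\kappa_t$ is $O(md\log^2(2\min\{m,\ell\}))$, whatever the entries of $\cA$ and whatever $n$, $t$ and the $p_i$ (Theorem~\ref{thm:stab}).
\item We prove that $\kappa_t$ decays at the rate in \eqref{eq:MM}, with no dependence on $n$ (Theorem~\ref{thm:conv}).
\item We show that for fixed $\ell\ge2$ the worst case has exact order $d\min\{m,t\}$, and that for $\ell=m$ it is at least of order $md\log m$. We also show that stability fails for arbitrary orders, and fails if the nonzero slices are not consecutive (Theorem~\ref{thm:lower}).
\end{itemize}
The main step is to approximate a product of $t$ random projections by a rational function of the frequency whose degree does not depend on $t$. Whether the worst case for $\ell=m$ carries one logarithm or two is left open.

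\section{Background and notation}

\subsection{Notation}

Tensors are calligraphic, matrices are bold, and $\m M_k=\cM_{::k}$ for $0\le k<n$. The matrix $\bcirc(\cM)$ has block $\m M_{a-b\bmod n}$ in position $(a,b)$. The t-product is given by $(\cM\cE)_{::k}=\sum_a\m M_a\m E_{k-a\bmod n}$, and $\bcirc$ respects products and adjoints \cite{KM,MM}.

We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\norm{\cdot}_*$ for the nuclear norm. For a random scalar or matrix, $\norm{\m M}_{L^2}=(\E\norm{\m M}^2)^{1/2}$. The letters $C$ and $c$ denote positive absolute constants. We set
\[
\Lambda=\log^2(2\min\{m,\ell\}).
\]
The definition of the t-product gives
\begin{equation}\label{eq:wiener}
\norm{\cM\cE}_\infty\le\norm{\cM}_W\norm{\cE}_\infty,\qquad\text{where }\norm{\cM}_W=\sum_k\norm{\m M_k}.
\end{equation}

\begin{assumption}\label{ass}
Each tube $\cA_{i::}\cA_{i::}^*$ is invertible, and $\m A_k=0$ for $d\le k<n$.
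\end{assumption}

The first condition is the one under which TRK is defined in \cite{MM}. The second is in force throughout, except in Theorem~\ref{thm:lower}(d). A cyclic shift of a row slice does not change $\cP_i$, so each row slice may in fact use its own window of $d$ consecutive frontal slices.

\subsection{Commutators with a cut}

Let $n'=\lfloor n/2\rfloor$, and let $\m J$ be the coordinate projection of $\C^{\ell n}$ onto the blocks $0,\dots,n'-1$. For $\cM\in\C^{\ell\times\ell\times n}$ put
\[
\Gamma(\cM)=\norm{\m J\bcirc(\cM)-\bcirc(\cM)\m J}_*.
\]
This seminorm is the sum of the nuclear norms of the two off-diagonal corners of $\bcirc(\cM)$. The corners are Hankel matrices, and the next fact is a finite version of the Hankel singular value bound in \cite{BD}.

\begin{fact}\label{fact:cut}
$\norm{\cM}_W\le\norm{\m M_0}+\Gamma(\cM)$.
\end{fact}
\begin{proof}
The upper corner has block $\m M_{a+b}$ in position $(a,n-b)$, for $0\le a<n'$ and $1\le b\le n-n'$. The positions with $b=a+1$ contain every $\m M_k$ with $k$ odd, and those with $b=a+2$ contain every $\m M_k$ with $k\ne0$ even. Each of these two families lies in distinct block rows and columns, so its nuclear norms sum to at most that of the corner. Hence $\sum_{k\ne0}\norm{\m M_k}_*$ is at most twice the nuclear norm of the upper corner. Applying this to $\cM^*$ gives the same bound for the lower corner. Average the two.
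\end{proof}

\begin{fact}\label{fact:one}
$\Gamma(\cP_i)\le2(d-1)$.
\end{fact}
\begin{proof}
The matrix $\bcirc(\cP_i)$ projects onto the span of the conjugated rows of $\bcirc(\cA_{i::})$. Each row is supported in $d$ cyclically consecutive blocks, so all but at most $2(d-1)$ of them are eigenvectors of $\m J$. The projection onto the span of these eigenvectors commutes with $\m J$. It differs from $\bcirc(\cP_i)$ by at most $2(d-1)$ rank-one orthogonal projections $vv^*$. Each of these contributes $2\norm{\m Jv}\norm{v-\m Jv}\le1$.
\end{proof}

\begin{lemma}\label{lem:blocks}
If $t=t_1+\dots+t_b$, then
$\norm{\Gamma(\cG_t)}_{L^2}\le\sum_s\rho^{(t-t_s)/2}\norm{\Gamma(\cG_{t_s})}_{L^2}$.
\end{lemma}
\begin{proof}
Write $\bcirc(\cG_t)=\m Y_b\cdots\m Y_1$, where $\m Y_s$ collects $t_s$ consecutive steps. The commutator of this product with $\m J$ is $\sum_s\m Y_{>s}[\m J,\m Y_s]\m Y_{<s}$. Condition on $\m Y_s$ and take a singular value decomposition $[\m J,\m Y_s]=\sum_a\sigma_au_av_a^*$. The $s$th term has nuclear norm at most $\sum_a\sigma_a\norm{\m Y_{>s}u_a}\norm{\m Y_{<s}^*v_a}$. The two factors are conditionally independent, and \eqref{eq:MM} applies to each, because the reversed product has the same law. Their product therefore has conditional $L^2$ norm at most $\rho^{(t-t_s)/2}$. The triangle inequality finishes the proof.
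\end{proof}

\section{Stability and convergence}

\begin{theorem}\label{thm:stab}
For every $\cA$ satisfying Assumption~\ref{ass}, every sampling distribution and every $t\ge1$,
\[
(\E\kappa_t^2)^{1/2}\le1+(d-1)\min\{2t,\;Cm\Lambda\}.
\]
\end{theorem}

\begin{theorem}\label{thm:conv}
In the same setting,
\[
(\E\kappa_t^2)^{1/2}\le\Big(\sqrt\ell+(d-1)\min\{2t,\;C\ell m\Lambda(1+\gamma t)\}\Big)\rho^{(t-1)/2}.
\]
\end{theorem}

Theorem~\ref{thm:stab} allows $\gamma=0$. When $\gamma>0$, Theorem~\ref{thm:conv} shows that $O(\gamma^{-1}\log(2m\ell d/\varepsilon))$ steps reduce the worst slice error by a factor $\varepsilon<1$, however long the tubes are. Since $\kappa_t$ is a supremum, the initial error may depend on the sampled indices. The column slices of $\cE^t$ evolve separately, so both theorems also hold for the largest entry of the error, with an extra factor $\sqrt\ell$.

The bounds involving $2t$ follow from the previous section. The others rest on the following estimate, which is proved in Section~\ref{sec:fourier}.

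\begin{proposition}\label{prop:uniform}
For all $t\ge1$,
\[
\big(\E\norm{\cG_t}_W^2\big)^{1/2}\le1+C(d-1)m\Lambda,\qquad
\norm{\Gamma(\cG_t)}_{L^2}\le C(d-1)\ell m\Lambda.
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:stab} and \ref{thm:conv}]
By \eqref{eq:wiener} and Fact~\ref{fact:cut},
\[
\kappa_t\le\norm{\cG_t}_W\le\norm{(\cG_t)_{::0}}+\Gamma(\cG_t).
\]
The slice $(\cG_t)_{::0}$ is a block of a contraction, so its norm is at most $1$. By \eqref{eq:MM} with $\cE^0=\cI$, its $L^2$ norm is also at most $\sqrt\ell\,\rho^{t/2}$. Lemma~\ref{lem:blocks} with all $t_s=1$ and Fact~\ref{fact:one} give
\[
\norm{\Gamma(\cG_t)}_{L^2}\le2(d-1)t\rho^{(t-1)/2}.
\]
Together with the first half of Proposition~\ref{prop:uniform}, this proves Theorem~\ref{thm:stab} and the first bound of Theorem~\ref{thm:conv}.

For the second bound, split $t$ into at most $1+2\gamma t$ blocks of length at most $1/\gamma$. Then $\rho^{t_s-1}\ge1/\ee$ for each block. Apply Lemma~\ref{lem:blocks} and the second half of Proposition~\ref{prop:uniform}.
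\end{proof}

\section{Analysis in the Fourier domain}\label{sec:fourier}

\subsection{Symbols and preliminary facts}

Let $\m F(z)=\sum_{k\in\mathbb Z}c_k(\m F)z^k$ be a matrix function on the unit circle $\T$, and put $\norm{\m F}_W=\sum_k\norm{c_k(\m F)}$. When this is finite, let $[\m F]_n$ be the tensor whose $k$th frontal slice is $\sum_{k'\equiv k\ (\mathrm{mod}\ n)}c_{k'}(\m F)$. Its Fourier slices are the values of $\m F$ at the $n$th roots of unity. The map $\m F\mapsto[\m F]_n$ respects products, and $\norm{[\m F]_n}_W\le\norm{\m F}_W$.

The \emph{symbol} of the $i$th row slice is the row vector $a_i(z)=\sum_{k<d}\cA_{i:k}z^k$. By Assumption~\ref{ass} it does not vanish at any $n$th root of unity. If it vanishes elsewhere on $\T$, we divide out the corresponding scalar linear factors, which does not change $\cP_i$. Thus $w_i=\norm{a_i}^2$ is positive on $\T$. Put
\[
\m P_i=a_i^*a_i/w_i,\qquad\m G_t=(\m I-\m P_{i_t})\cdots(\m I-\m P_{i_1}).
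\]
Then $\cG_t=[\m G_t]_n$, and $\norm{\m G_t(z)}\le1$ on $\T$.

We say that a random function $\m F$, depending on $i_1,\dots,i_t$, has \emph{order at most $D$} if there is a nonrandom trigonometric polynomial $q>0$ such that $q$ and $q\m F$ are both trigonometric polynomials of degree at most $D$. Orders are subadditive under sums and products.

\begin{lemma}\label{lem:rational}
Let $\m F$ be a random $\ell\times\ell$ function of order at most $D$, and let $M=\max_{z\in\T}\norm{\m F(z)}_{L^2}$. Then
\[
\sum_{k\ne0}\norm{c_k(\m F)}_{L^2}\le12DM,\qquad\norm{\Gamma([\m F]_n)}_{L^2}\le24\ell DM.
\]
\end{lemma}

For scalar functions, inequalities of this kind are classical \cite{LT,BD,BZ}. We need the maximum over $z$ to stand outside the expectation. Appendix~\ref{app:rational} obtains this by Dyn'kin's area integral method \cite{Dy}.

We also need to approximate all the powers $x^j$, $j\le t$, with one set of poles. The geometric placement of the poles goes back to Newman \cite{Ne}. The proof is in Appendix~\ref{app:powers}.

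\begin{lemma}\label{lem:powers}
Let $t,L\ge1$ be integers and let $\delta=24\cdot9^{-L}$. There are at most $4L$ points $x_\nu\in(0,1)$, a partition of $[0,1]$ into a \emph{slow} set and a \emph{fast} set, and real rational functions $f_{j,\alpha}$, $e_{j,\alpha}$, $h_j$, for $0\le j\le t$ and integers $\alpha\ge0$, with the following properties.
\begin{enumerate}
\item[(i)] $x^j=\sum_{\alpha<\beta}f_{j,\alpha}(x)+e_{j,\beta}(x)$ for every $\beta\ge0$.
\item[(ii)] On the Riemann sphere, $f_{j,\alpha}$ and $h_j$ have poles only at the points $1/x_\nu$. The multiplicities are at most $\alpha+1$ and $2L$, respectively.
\item[(iii)] Fix $\alpha$, and let $g_j=f_{j,\alpha}$ for all $j$, or $g_j=e_{j,\alpha}$ for all $j$. Then $x(1-x)\sum_jg_j(x)^2$ is at most $4$ on $[0,1]$ and at most $4\cdot9^{-\alpha}$ on the slow set. On the fast set, $\sum_jg_j(x)^2\le\delta t$.
\item[(iv)] On $[0,1]$, $|x^j-h_j(x)|\le2\sqrt{\delta t/(j+1)}+\delta t/(j+1)$.
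\end{enumerate}
\end{lemma}

\subsection{Rational approximation of the random product}

\begin{proposition}\label{prop:approx}
Let $\ell_0=\min\{\ell,m+1\}$. For all integers $t,K\ge1$ there is a random function $\m R_K$ of order at most $CK^2m(d-1)$ such that
\[
\E\norm{\m G_t(z)-\m R_K(z)}^2\le2\ell_0^3\,2^{-K}\qquad\text{for all }z\in\T.
\]
\end{proposition}

We expand the product in powers of the sampling noise, a device familiar from stochastic approximation \cite{AMP}. For projections, the terms with more than $K$ noise factors have exponentially small total weight, uniformly in $t$. Every other term contains a long run of mean steps. This run suppresses the fast modes everywhere in the term, and the slow modes are captured by few poles.

\begin{proof}
Put $D_0=m(d-1)$. If $t\le2K$, take $\m R_K=\m G_t$, which has order at most $tD_0$. Assume from now on that $t>2K$.

\medskip\noindent\emph{Step 1: the expansion.}
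Let $\m H=\sum_ip_i\m P_i$, $\m T=\m I-\m H$ and $\m N_s=\m H-\m P_{i_s}$. At each $z$, the matrices $\m N_s$ are independent, identically distributed and Hermitian, and
\[
0\preceq\m T\preceq\m I,\qquad\E\m N_s=0,\qquad\E\m N_s^2=\m T-\m T^2.
\]
Expanding $\m G_t=(\m T+\m N_t)\cdots(\m T+\m N_1)$ gives
\[
\m G_t=\sum_{r=0}^t\ \sum_{j_0+\dots+j_r=t-r}\m Z_j,\qquad
\m Z_j=\m T^{j_r}\m N_{s_r}\m T^{j_{r-1}}\cdots\m N_{s_1}\m T^{j_0},
\]
where $s_c=j_0+\dots+j_{c-1}+c$. We call the place occupied by $\m T^{j_c}$ \emph{position} $c$. Different tuples $j$ involve different sets of noise factors. The terms are therefore orthogonal for the inner product $\E\tr(\m Z^*\m Z')$, and they remain so when the powers of $\m T$ are replaced by other nonrandom matrices.

All our approximants will replace these powers by functions of $\m T$. On the orthogonal complement of the vectors $a_i(z)^*$ we have $\m T=\m I$ and $\m N_s=0$, so every matrix involved acts there as a scalar. To bound spectral norms at a given $z$, we may thus restrict to the span of the $a_i(z)^*$ and at most one further direction. We do so, and take all Frobenius norms on this space of dimension at most $\ell_0$.

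Since $\E(\m T+\sqrt2\,\m N_s)^2=2\m T-\m T^2\preceq\m I$, orthogonality gives
\begin{equation}\label{eq:tail}
\sum_r2^r\sum_j\E\norm{\m Z_j}_F^2=\E\norm{(\m T+\sqrt2\,\m N_t)\cdots(\m T+\sqrt2\,\m N_1)}_F^2\le\ell_0.
\end{equation}
The terms with $r>K$ therefore contribute at most $\ell_02^{-K}$.

\medskip\noindent\emph{Step 2: the approximant.}
Apply Lemma~\ref{lem:powers} with $L=C_1K$, where the absolute integer $C_1$ is fixed in Step 4 and is large enough that $4K\delta\le1$. For a tuple $j$ with $r\le K$, let $a=a(j)$ be the first position of its largest entry. Then
\[
j_a\ge\frac{t-r}{r+1}\ge\frac t{4K},\qquad\text{so}\qquad j_a\ge\tau:=\lceil t/(4K)\rceil.
\]
Call the other $r$ positions \emph{short}. Let $\alpha=(\alpha_c)_{c\ne a}$ range over tuples of nonnegative integers, with sum $|\alpha|$. Define $\widetilde{\m Z}_j$ as the sum over $|\alpha|<L$ of the products obtained from $\m Z_j$ by putting $h_{j_a}(\m T)$ in position $a$ and $f_{j_c,\alpha_c}(\m T)$ in each short position $c$. Set $\m R_K=\sum_{r\le K}\sum_j\widetilde{\m Z}_j$.

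To bound its order, let $\m A(z)$ have rows $\sqrt{p_i}\,a_i(z)$ and let $\m W=\operatorname{diag}(w_i)$, so that $\m H=\m A^*\m W^{-1}\m A$. With $\lambda_\nu=1/x_\nu-1>0$, the Woodbury identity gives
\[
(\m I-x_\nu\m T)^{-1}=\frac1{1-x_\nu}\Big(\m I-\m A^*(\lambda_\nu\m W+\m A\m A^*)^{-1}\m A\Big).
\]
By Cramer's rule this has order at most $D_0$, with denominator $\Delta_\nu=\det(\lambda_\nu\m W+\m A\m A^*)$. Each $\m N_s$ has order at most $D_0$, with denominator $w=\prod_iw_i$. By (ii), the pole multiplicities at $1/x_\nu$ in any one product add up to at most $2L+|\alpha|+r\le3L+K$. Partial fractions now show that $w^K\prod_\nu\Delta_\nu^{3L+K}$ is a common denominator for all the products. Hence $\m R_K$ has order at most $(K+4L(3L+K))D_0\le CK^2D_0$.

\medskip\noindent\emph{Step 3: the error terms.}
Expand the short positions of $\m Z_j$ in increasing order, as follows. If the indices $\alpha_c$ chosen so far have sum $\beta<L$, apply (i) at the next position with $L-\beta$ in place of $\beta$. Stop expanding a term as soon as it contains a remainder $e$. This gives
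\[
\m Z_j-\widetilde{\m Z}_j=\sum_{|\alpha|\le L}\m Y_{j,\alpha},
\]
with terms of two types.
\begin{itemize}
\item If $|\alpha|<L$, position $a$ holds $\m T^{j_a}-h_{j_a}(\m T)$, and each short position $c$ holds $f_{j_c,\alpha_c}(\m T)$.
\item If $|\alpha|=L$, position $a$ holds $\m T^{j_a}$. Let $c_*$ be the last short position with $\alpha_{c_*}>0$. A short position $c$ holds $f_{j_c,\alpha_c}(\m T)$ if $c<c_*$, and $e_{j_c,\alpha_c}(\m T)$ otherwise. Note that $e_{j,0}=x^j$.
\end{itemize}
We claim that, for fixed $r$, $a$ and $\alpha$,
\begin{equation}\label{eq:claim}
\sum_{j:\,a(j)=a}\E\norm{\m Y_{j,\alpha}}_F^2\le CK^34^K\ell_0^3\,9^{-L}.
\end{equation}

Let $\m N$ denote a fresh copy of the noise. For any family $(g_j)$ in (iii), possibly multiplied by the indicator of the slow set, and any matrix $\m M$ independent of $\m N$,
\begin{equation}\label{eq:chain}
\sum_{j\le t}\E\norm{\m Mg_j(\m T)\m N}_F^2\le4\,\E\norm{\m M}_F^2.
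\end{equation}
This follows from (iii) and $\E\m N^2=\m T-\m T^2$. The same holds for $\m Ng_j(\m T)\m M$. With the slow indicator, the constant $4$ improves to $4\cdot9^{-\alpha_c}$, where $\alpha_c$ is the second index of the family.

Write $\m D_c$ for the matrix in position $c$, and suppress the indices of the noise factors. Each product has the form
\begin{equation}\label{eq:split}
\big[(\m D_r\m N)\cdots(\m D_{a+1}\m N)\big]\ \m D_a\ \big[(\m N\m D_{a-1})\cdots(\m N\m D_0)\big],
\end{equation}
where the two brackets are independent and an empty bracket is $\m I$. In each estimate below we first remove the dependence on $j_a$. The short entries determine $j$, so we may then sum them freely over $\{0,\dots,t\}$.

For the first type, (iv) gives $\norm{\m D_a}\le6\sqrt{K\delta}$. Applying \eqref{eq:chain} repeatedly to each bracket, starting from $\m M=\m I$, bounds the sum in \eqref{eq:claim} by $36K\delta\,\ell_0^2\,4^r$.

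For the second type, split each short factor into its slow and fast spectral parts. The product becomes a sum of $r+1$ products. In one of them, every short factor is slow. In each of the others, some short position $b$ is fast, the earlier short positions are slow, and the later ones are left whole.

For the all-slow product, \eqref{eq:split} and $\norm{\m D_a}\le1$ give the bound $\ell_0^2\,4^r9^{-|\alpha|}=\ell_0^2\,4^r9^{-L}$.

Now suppose that $b$ is fast. We may assume $b<a$, since the other case follows by taking adjoints. Factor the product into three independent parts:
\[
\big[(\m D_r\m N)\cdots(\m D_{a+1}\m N)\big]\,
\big[\m T^{j_a}\m N(\m D_{a-1}\m N)\cdots(\m D_{b+1}\m N)\m D_b\big]\,
\big[(\m N\m D_{b-1})\cdots(\m N\m D_0)\big].
\]
Its Frobenius norm is at most the product of their Frobenius norms. The outer parts contribute $\ell_04^{r-a}$ and $\ell_04^b$ to the sum of mean squares. Replacing $\m T^{j_a}$ by $\m T^\tau$ can only increase the norm of the middle part, and
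\[
\E\norm{\m T^\tau\m N}_F^2=\tr\big(\m T^{2\tau+1}(\m I-\m T)\big)\le\frac{\ell_0}{2\tau}\le\frac{2K\ell_0}t.
\]
Apply \eqref{eq:chain} at positions $a-1,\dots,b+1$, and then use $\sum_{j_b}\m D_b^2\preceq\delta t\,\m I$. The middle part contributes at most $2K\delta\ell_04^{a-b-1}$; in particular, the factors of $t$ cancel. The whole product thus contributes at most $2K\delta\ell_0^34^r$. Cauchy--Schwarz over the $r+1$ products proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: summation.}
There are at most $\binom{L+r}{r}\le2^{L+K}$ tuples $\alpha$ and at most $(K+1)^2$ pairs $(r,a)$. By Cauchy--Schwarz in $\alpha$,
\[
\sum_{r\le K}\sum_j\E\|\m Z_j-\widetilde{\m Z}_j\|_F^2\le CK^516^K(4/9)^L\ell_0^3.
\]
For $C_1$ large this is at most $\ell_0^32^{-K}$. Orthogonality in $j$ and \eqref{eq:tail} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
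Let $K_0=\lceil\log_2(2\ell_0^3)\rceil$, so that $K_0^2\le C\Lambda$. By Proposition~\ref{prop:approx},
\[
\m G_t=\m R_{K_0}+\sum_{K\ge K_0}(\m R_{K+1}-\m R_K),
\]
with convergence in $L^2$ uniformly on $\T$. The first term has order at most $CK_0^2m(d-1)$ and $L^2$ norm at most $2$. The $K$th difference has order at most $CK^2m(d-1)$ and $L^2$ norm at most $2\cdot2^{-(K-K_0)/2}$. Apply Lemma~\ref{lem:rational} to each term and sum, using $\sum_{K\ge K_0}K^22^{-(K-K_0)/2}\le CK_0^2$. This gives the bound on $\Gamma(\cG_t)$, and also
\[
\sum_{k\ne0}\norm{c_k(\m G_t)}_{L^2}\le C(d-1)m\Lambda.
\]
Finally, $\norm{c_0(\m G_t)}\le1$ and $\norm{\cG_t}_W\le\norm{\m G_t}_W$.
\end{proof}

\section{Lower bounds}

In the following examples $\cB=0$ and $\cX^\star=0$. The initial error is nonrandom, has one column slice, and satisfies $\norm{\cE^0}_\infty=1$. The tube length $n$ is taken sufficiently large.

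\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $m,t\ge1$ and $\ell,d\ge2$, there is a system for which uniform sampling gives $\E\norm{\cE^t}_\infty>\frac12(d-1)\min\{m,t\}$.
\item[(b)] For all $d\ge2$ and $\ell\ge m\ge C$, there are a system, a sampling distribution and a time $t$ with $\E\norm{\cE^t}_\infty\ge c(d-1)m\log m$.
\item[(c)] For $m=\ell=3$ and $d=2$, the supremum of $\norm{\cE^t}_\infty$ over all systems and all finite sequences of indices is infinite.
\item[(d)] For $m=1$ and $\ell=2$, the supremum of $\norm{\cE^1}_\infty$ over systems with three nonzero frontal slices, not necessarily consecutive, is infinite.
\end{enumerate}
\end{theorem}

When $m\ge\ell$, a small perturbation of $\m A_0$ and of the probabilities makes $\rho<1$. For fixed $n$ and $t$ the error depends continuously on these data, so the examples may then be taken to have a unique solution.

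\subsection{A test for large amplification}

Let $\xi$ be a standard Cauchy variable. For $\omega\in\T$ and $y>0$, define
\[
\m F\langle\omega,y\rangle=\E_\xi\,\m F(\omega\ee^{\ii y\xi})=\sum_kc_k(\m F)\,\omega^k\ee^{-y|k|}.
\]

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(i)] If the intervals $(y_j,y_j')\subset(0,\infty)$ are disjoint, then for any $\omega_j\in\T$,
\[
\norm{\m F}_W\ge\sum_j\norm{\m F\langle\omega_j,y_j\rangle-\m F\langle\omega_j,y_j'\rangle}.
\]
\item[(ii)] Let $\m F_1,\dots,\m F_b$ have finite norm $\norm{\cdot}_W$, let $u$ be a unit vector and let $\varepsilon>0$. For all large $n$ there is one $\cE$ with $\norm{\cE}_\infty=1$ such that $\norm{[\m F_a]_n\cE}_\infty\ge\norm{u^*\m F_a}_W-\varepsilon$ for every $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $\sum_j(\ee^{-y_j|k|}-\ee^{-y_j'|k|})\le1$ for each $k$.

For (ii), choose $M$ with $\sum_{|k|>M}\norm{c_k(\m F_a)}<\varepsilon/2$ for all $a$. Choose disjoint windows $k_a+[-M,M]$ modulo $n$. For $|k|\le M$, let slice $k_a-k$ of $\cE$ be a unit vector $v$ with $u^*c_k(\m F_a)v=\norm{u^*c_k(\m F_a)}$, and let the remaining slices be zero. Now apply $u^*$ to slice $k_a$ of $[\m F_a]_n\cE$.
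\end{proof}

We apply (ii) to the finitely many possible values of $\m G_t$. It then suffices to bound $\norm{u^*\m G_t}_W$ from below for a fixed unit vector $u$. Each construction has a parameter $\eta\to0$. All symbols $\m G_t$ are bounded by $1$, so a limit of $\m G_t(\omega\ee^{\ii ys})$ for almost every $s$ passes to the averages in (i).

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{(a)}
Padding with zero columns reduces to $\ell=2$. Fix distinct points $\omega_i\in\T$. Let $a_i$ be $(1,B_i)$ with its denominator cleared, where
\[
B_i(z)=\prod_{\nu=1}^{d-1}\frac{(1-\varepsilon_{i\nu})-z/\omega_i}{1-(1-\varepsilon_{i\nu})z/\omega_i},\qquad\varepsilon_{i\nu}=\eta^{id+\nu-1/2}.
\]
Consider $z=\omega_i\exp(\ii\eta^{id+\nu}s)$ with $0\le\nu<d$. For almost every $s$, we have $B_i(z)\to(-1)^\nu$ and $B_{i'}(z)\to1$ for $i'\ne i$.

Put $u=(1,-1)^T/\sqrt2$. In the limit, a step with $B_i=1$ fixes $u$ and a step with $B_i=-1$ annihilates it. So if $i$ has been sampled, $u^*\m G_t(z)u$ tends to $1$ for even $\nu$ and to $0$ for odd $\nu$. The intervals $(\eta^{id+\nu},\eta^{id+\nu-1})$, $1\le\nu<d$, are disjoint. By Lemma~\ref{lem:test}(i), $\liminf\norm{u^*\m G_t}_W$ is at least $d-1$ times the number of distinct sampled indices. The mean of this number is $m(1-(1-1/m)^t)\ge(1-1/\ee)\min\{m,t\}$.

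\paragraph{(b)}
Let $\mu=\lfloor(m-1)/2\rfloor$, $D=\mu(d-1)$ and $R=\lfloor\sqrt\mu/4\rfloor$. We use $2\mu$ rows and the coordinates $x_0,\dots,x_\mu,x_1',\dots,x_\mu'$. Any other rows get probability zero, and any other columns are zero. Fix distinct $\omega_1,\dots,\omega_D\in\T$ and write
\[
\Theta(z)=\prod_{\nu=1}^D\frac{1-z/\omega_\nu}{1-(1-\eta^\nu)z/\omega_\nu}=\theta_1(z)\cdots\theta_\mu(z),
\]
where each $\theta_r$ collects $d-1$ of the factors. Each factor has modulus at most $2$ on $\T$.

Set $b_0=b_\mu=1$ and $b_r=\eta$ for $0<r<\mu$. The $\mu$ \emph{frequent} rows are the equations $x_r/b_r=\theta_r(z)x_{r-1}/b_{r-1}$, with denominators cleared. Their common kernel is spanned by the $x'$ coordinate vectors and one vector $v(z)$ in the $x$ coordinates, with
\[
v_0=1,\qquad v_\mu=\Theta,\qquad\norm v^2=1+|\Theta|^2+O(\eta^2).
\]
Let $\m Q(z)$ be the orthogonal projection onto this kernel. The $\mu$ \emph{rare} rows are the equations $x_\mu+x_i'=0$.

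Give the rare rows total probability $\varepsilon$, sample uniformly within each class, and take $t=\lceil2R/\varepsilon\rceil$. Let $\varepsilon\to0$ with $\eta$ fixed. The number of rare steps tends in law to a Poisson variable of mean $2R$. The runs of frequent steps before, between and after them become arbitrarily long, in probability. At each $z$, a long run converges in mean square to $\m Q(z)$, by \eqref{eq:MM} on the complement of the kernel. So, given the sequence of rare indices, $\m G_t(z)$ converges in mean square to the product $\m G(z)$ of the rare steps interlaced with $\m Q(z)$. The averages in Lemma~\ref{lem:test}(i) converge as well.

In the limit, fewer than $R$ rare steps occur with probability at most $2/R$, and a rare index is repeated with probability at most $(2R)^2/(2\mu)\le1/8$. For large $m$, with probability at least $1/2$, neither happens. We work on this event.

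On the kernel, the rare step $i$ followed by $\m Q$ changes the coefficient of $v$, which is $x_0$, by $-\overline\Theta(x_0\Theta+x_i')/(2\norm v^2)$. Among the $x'$ coordinates it changes only $x_i'$. If $i$ is followed by exactly $r$ further rare steps, the entry of $\m G$ in row $x_0$ and column $x_i'$ is therefore
\[
-\frac{\overline\Theta}{2\norm v^2}\Big(1-\frac{|\Theta|^2}{2\norm v^2}\Big)^r.
\]
For an integer $\beta^{-2}\le R$, let $g_\beta$ be $\beta$ times the sum of these entries over $0\le r<\beta^{-2}$. This is the row $x_0$ of $\m G$ applied to a unit vector, so $|g_\beta|\le1$.

As $\eta\to0$, we have $\Theta(\omega_\nu\ee^{\ii\eta^\nu s})\to-\ii s/(1-\ii s)$. Summing the geometric series gives, for $s\ne0$,
\[
\lim_{\beta\to0}\lim_{\eta\to0}g_\beta(\omega_\nu\ee^{\ii\eta^\nu\beta s})=\psi(s):=\frac{1-\ee^{-s^2/2}}{\ii s}.
\]
The inner limit is given by a formula that does not depend on $\nu$, $\mu$ or $d$. Since $|\psi(1)|>1/4$ and $\psi$ vanishes at infinity, there is an absolute integer $\lambda\ge2$ with
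\[
|\E\psi(1+\xi/\lambda)-\E\psi(1+\lambda\xi)|>1/4.
\]
Hence there is an absolute $j_0$ with the following property. For $j\ge j_0$ with $\lambda^{4j}\le R$, put $\beta=\lambda^{-2j}$, $y=\eta^\nu\beta$ and $\omega=\omega_\nu\ee^{\ii y}$. Then for small $\eta$,
\[
|g_\beta\langle\omega,y/\lambda\rangle-g_\beta\langle\omega,\lambda y\rangle|>1/4.
\]
There are at least $cD\log\mu$ such pairs $(\nu,j)$, and their intervals $(y/\lambda,\lambda y)$ are disjoint for small $\eta$. Fix such an $\eta$, then take $\varepsilon$ small, and apply Lemma~\ref{lem:test} to the row $x_0$ of $\m G_t$.

\paragraph{(c)}
Let $u_0\in\mathbb R^3$ be a unit vector. Let $u_1,u_2\perp u_0$ be unit vectors at angle $\phi\in(0,\pi/2)$. Take $a_0=u_0^*$ and $a_i=u_0^*+(1-z)u_i^*$ for $i=1,2$. With $\m Q=\m I-u_0u_0^*$ and $\chi=(1+|1-z|^2)^{-1}$, the sequence $0,i,0$ repeated $\tau$ times has symbol
\[
\m Q-(1-\chi^\tau)u_iu_i^*.
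\]
Run $R$ such stages, with $i$ alternating between $1$ and $2$, and with $\tau=\lceil\eta^{1-2j}\rceil$ in stage $j$. Let $\m U_j$ be the matrix $u_iu_i^*$ of stage $j$.

At $z=\ee^{\ii\eta^js}$, for almost every $s$, the factor $\chi^\tau$ tends to $1$ in the stages up to $j$ and to $0$ in the later ones. So for $0\le j<R$ the whole product tends to $\m V_j=(\m Q-\m U_R)\cdots(\m Q-\m U_{j+1})$. Let $u$ be a unit vector spanning the range of $\m Q-\m U_R$. For $1\le j<R$,
\[
\norm{u^*(\m V_j-\m V_{j-1})}=\norm{u^*\m V_j\m U_j}=\sin\phi\,\cos^{R-j-1}\phi.
\]
Apply Lemma~\ref{lem:test}(i) with the intervals $(\eta^j,\eta^{j-1})$. The resulting sum tends to $\cot(\phi/2)$ as $R\to\infty$, and $\phi$ can be arbitrarily small.

\paragraph{(d)}
Let $1/\eta$ be an integer, $N=\eta^{-R-1}$ and $a_0=(1-z,\,1+z^N)$. The lower right entry of $\m G_1$ is
\[
\frac{|1-z|^2}{|1-z|^2+|1+z^N|^2}.
\]
For $1\le j\le R$ put $\omega_j=\exp(2\pi\ii\eta^j+\pi\ii/N)$, so that $\omega_j^N=-1$. At $z=\omega_j\exp(\ii\eta^{R+1+j\pm1/2}s)$ we have $|1-z|\sim2\pi\eta^j$ and $|1+z^N|\sim\eta^{j\pm1/2}|s|$. The entry tends to $1$ for the upper sign and to $0$ for the lower sign. Lemma~\ref{lem:test} gives amplification at least $R-o(1)$, and $R$ is arbitrary.\qed

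\section{Conclusion}

For kernels of length $d\ge2$, the worst amplification of a slice error by TRK has order $md$, up to logarithms of the matrix dimensions. It does not depend on the length of the signal or on the conditioning. For fixed $\ell\ge2$ the exact order after $t$ steps is $d\min\{m,t\}$. For $\ell=m$ the worst case over all $t$ lies between $cmd\log m$ and $Cmd\log^2m$, and we have not closed this gap. Monotonicity in the Frobenius norm holds for every order of the row slices, whereas Theorem~\ref{thm:lower}(c) shows that stability in the maximum norm depends on how they are chosen. It would be useful to know whether greedy selection rules have it.

\appendix

\section{Proof of Lemma~\ref{lem:rational}}\label{app:rational}

We may assume $D\ge1$. By the Fej\'er--Riesz theorem, $q=|h|^2$ on $\T$ for a polynomial $h$ of degree at most $D$ with no zeros in the closed unit disc. Then $B(z)=z^D\overline{h(1/\bar z)}/h(z)$ is a Blaschke product of degree $D$. The function $\Phi=B\m F=z^D(q\m F)/h^2$ extends analytically to the closed disc. The maximum principle in the normed space of random matrices gives $\norm{\Phi(z)}_{L^2}\le M$ there.

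On $\T$ we have $\m F=\Phi\overline B(2-|B|^2)$. In the disc,
\[
\bar\partial\big[\overline B(2-|B|^2)\big]=2(1-|B|^2)\overline{B'}.
\]
For $k\ge1$, Green's formula over the disc therefore gives
\begin{equation}\label{eq:green}
c_{-k}(\m F)=\frac1{2\pi\ii}\oint\m Fz^{k-1}\,dz=\frac2\pi\iint\Phi\,z^{k-1}(1-|B|^2)\overline{B'}\,dA.
\end{equation}
Thus $\sum_{k\ge1}\norm{c_{-k}(\m F)}_{L^2}\le MI$, where
\[
I=\frac2\pi\iint\frac{(1-|B|^2)|B'|}{1-|z|}\,dA.
\]

Put $u=1-|B|^2$, which is smooth and vanishes on $\T$. The planar vector field $z/(1-|z|^2)$ has divergence $2/(1-|z|^2)^2$. Integration by parts and Cauchy--Schwarz give Hardy's inequality
\[
\iint\frac{u^2}{(1-|z|^2)^2}\,dA\le\iint|\nabla u|^2\,dA=4\iint|B|^2|B'|^2\,dA=2\pi D.
\]
The last equality holds because $B$ covers the disc $D$ times. For the same reason, $\iint|B'|^2dA=\pi D$. Since $1/(1-|z|)\le2/(1-|z|^2)$, Cauchy--Schwarz yields
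\[
I\le\frac4\pi\sqrt{2\pi D}\sqrt{\pi D}<6D.
\]
Repeating the argument for $\m F(1/z)$ proves the first inequality.

For the second, let $\m S$ be the cyclic shift on $\C^n$, so that $\bcirc([\m F]_n)=\sum_k\m S^k\otimes c_k(\m F)$. Write $\m J=\m J_0\otimes\m I$. The term $k=0$ commutes with $\m J$. By \eqref{eq:green}, the terms with $k<0$ sum to
\[
\frac2\pi\iint\big[(\m S-z\m I)^{-1}\otimes\Phi\big](1-|B|^2)\overline{B'}\,dA.
\]
The commutator $[\m J_0,\m S]$ has rank at most $2$, and hence so does $[\m J_0,(\m S-z\m I)^{-1}]$. The latter consists of the two off-diagonal corners of the resolvent, up to sign, so its spectral norm is at most $1/(1-|z|)$. As $\norm\Phi_*\le\ell\norm\Phi$, the terms with $k<0$ contribute at most $2\ell MI$. The terms with $k>0$ are treated in the same way.\qed

\section{Proof of Lemma~\ref{lem:powers}}\label{app:powers}

Let $\sigma=t/(t+1)$, so that $\sigma^{-2j}\le8$ for $j\le t$. For $x\in[0,1]$ put
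\[
y=\sigma x,\qquad u=\frac{1-y}{1+y}\in[u_0,1],\qquad u_0=\frac1{2t+1}.
\]
Note that $1-y^2\ge u$. Take as nodes those $u_\nu=2^\nu u_0$ with $0\le\nu<4L$ that are less than $1$. Set
\[
y_\nu=\frac{1-u_\nu}{1+u_\nu},\qquad x_\nu=\sigma y_\nu,\qquad b(y)=\prod_\nu\frac{y-y_\nu}{1-y_\nu y}.
\]
Then $|b(y)|=\prod_\nu|u-u_\nu|/(u+u_\nu)\le1$.

Call $x$ slow if $u\le16^Lu_0$, and fast otherwise. If $x$ is slow, some node satisfies $u_\nu\le u\le2u_\nu$, so $|b(y)|\le1/3$. If $x$ is fast, then $1/(1-y^2)\le3t\,16^{-L}$.

Let $[w^j]$ extract the $j$th Taylor coefficient in $w$. Define
\[
e_{j,\alpha}(x)=\sigma^{-j}[w^j]\frac{(b(y)b(w))^\alpha}{1-yw},\qquad f_{j,\alpha}=e_{j,\alpha}-e_{j,\alpha+1}.
\]
Since $e_{j,0}=x^j$, property (i) holds. We have
\[
f_{j,\alpha}(x)=\sigma^{-j}b(y)^\alpha\,[w^j]\,b(w)^\alpha k(y,w),\qquad k(y,w)=\frac{1-b(y)b(w)}{1-yw}.
\]
Because $b(1/w)b(w)=1$, the only poles of $k(\cdot,w)$ on the Riemann sphere are simple poles at the points $1/y_\nu$. This gives (ii) for $f_{j,\alpha}$.

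In the Hardy space $H^2$ of the variable $w$, multiplication by $b$ is an isometry. The squared norms of $1/(1-yw)$ and $k(y,w)$ are $1/(1-y^2)$ and $(1-b(y)^2)/(1-y^2)$. So both families in (iii) satisfy
\begin{equation}\label{eq:H2}
\sum_{j\le t}g_j(x)^2\le\frac{8\,b(y)^{2\alpha}}{1-y^2}.
\end{equation}
Together with $x(1-x)/(1-y^2)\le1/2$ and the bounds for slow and fast points, this proves (iii).

For $\alpha=L$, \eqref{eq:H2} also gives $\sum_je_{j,L}^2\le\delta t$ on the slow set, since $1/(1-y^2)\le3t$. So this bound holds on all of $[0,1]$. Define
\[
h_j=\frac1{j+1}\sum_{s=0}^j(x^s-e_{s,L})(x^{j-s}-e_{j-s,L}).
\]
By (i), each factor has poles of multiplicity at most $L$, which gives (ii) for $h_j$. Finally,
\[
x^j-h_j=\frac1{j+1}\sum_{s=0}^j\big(2x^{j-s}e_{s,L}-e_{s,L}e_{j-s,L}\big),
\]
and (iv) follows by Cauchy--Schwarz.\qed

\end{document}
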